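# Outcome-Based RL Leads Transformers to Reason: A Short Proof, With No Gap in the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A Transformer that is rewarded only for its final answer can learn to reason step by step. Ran-Milo, Alexander, Mendel and Cohen proved this for a single-layer linear Transformer on a graph traversal task, provided that the training data contains simple examples. Their proof passes through two auxiliary Markov chains and more than thirty lemmas. We give a short, self-contained proof. Its main ingredient is an exact product formula for the model's advantage over random guessing, whose factors obey a scalar recursion. Differentiating the recursion controls the gradient on examples of every difficulty at once. This removes the original requirement that examples of intermediate difficulty be absent, and improves the training time from $O(n^2c^{-1}\varepsilon^{-2})$ to $O(n^2c^{-1}\varepsilon^{-1-6/(n-4)})$. Here $n$ is the chain length, $c$ is the mass of simple examples and $\varepsilon$ is the error per step. The same formula quickly yields the companion theorem that learning takes exponential time without simple examples.

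## 1 Introduction

Reinforcement learning (RL) with outcome-based rewards scores the final answer of a model and gives no feedback on the steps leading to it. Ran-Milo et al. [1] identified a setting in which such training provably produces an efficient reasoning algorithm. A Transformer reads two disjoint directed chains and a starting vertex, and must name the end of the chain on which it started. Their main theorem [1, Theorem 2] states that policy gradient teaches the model to walk forward along the chain, as long as some training examples start near the end. A companion theorem [1, Theorem 3] states that almost nothing is learned if all examples start far from the end.

The proof in [1], which to our knowledge is the only one available, splits rollouts according to whether they make a long jump. It then estimates three derivatives in each of two surrogate Markov chains, with separate arguments for easy and hard examples. Intermediate examples are excluded by a hypothesis that the authors expect to be removable.

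We replace these estimates by an identity. Apart from a bonus for the two neighbors of the current vertex, the model treats corresponding vertices of the two chains alike. All other transitions therefore cancel in the difference between the probabilities of success and failure. What remains is a three-term recurrence, whose solution is a product. One differentiation shows that attention to the forward edge always increases, and that it outpaces the other parameters. A scalar differential inequality completes the proof.

The argument covers every training distribution and has explicit constants. It also shows that, up to factors polynomial in $n$, the training time is the reciprocal of the initial advantage over random guessing. No result from [1] or elsewhere is assumed, beyond elementary facts about finite Markov chains and differential equations.

### 1.1 Paper Organization

Sections 2 and 3 recall the model and the task. Section 4 states the assumptions and results. Section 5 discusses limitations, and Section 6 concludes. Appendix A covers related work. The entire proof of the main theorem is in Appendix B, and Appendices C and D prove the two supplementary results.

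## 2 Preliminaries

The setting in Sections 2, 3, 4.1 and 4.2 is that of [1].

### 2.1 Transformer Architecture

Let $[n]=\{1,\dots,n\}$. The vocabulary $\Sigma$ consists of the vertices $\mathcal V=[2n]$ and the edge tokens $\mathcal V\times\mathcal V$. A single-layer linear Transformer with one-hot embeddings has parameters $\theta=(A,V)$, where $A,V\in\mathbb R^{\Sigma\times\Sigma}$. After reading $s_1,\dots,s_T$, it assigns to token $u$ the logit
$$\sum_{j=1}^T A_{s_T,s_j}V_{s_j,u}.$$

### 2.2 Autoregressive Generation

The next token is sampled from the softmax of the logits and appended to the sequence. This repeats until a terminal token is produced. We call the result a rollout $\tau$, write $|\tau|$ for the number of generated tokens, and denote its law by $p_{\rm roll}(\theta)$. Total variation distance is denoted by $\mathrm{TV}$.

## 3 The Task: Chain Identification

The vertices are arranged uniformly at random into two directed chains, $a_1\to\dots\to a_n$ and $b_1\to\dots\to b_n$. An index $k\in[n-1]$ is drawn from a distribution $\mathcal Q$. The prompt lists the $2n-2$ edges, followed by a starting vertex, which is $a_k$ or $b_k$ with equal probability.

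The terminal tokens are $a_n$ and $b_n$. The reward is $1$ if the rollout ends at the terminal of its starting chain, and $0$ otherwise. We write $\mathcal R$ for the expected reward, and call
$$\Phi=2\mathcal R-1$$
the *advantage* over random guessing.

A step from $a_i$ is *forward* if it goes to $a_{i+1}$, *backward* if it goes to $a_{i-1}$, and a *switch* if it goes to any $b_j$. Steps from $b_i$ are named symmetrically. A rollout made only of forward steps is a *chain traversal*.

## 4 Dynamical Analysis

### 4.1 Data Distribution

**Definition 1** (Simplicity mass). The *$s$-simplicity mass* of $\mathcal Q$ is $\Pr_{k\sim\mathcal Q}[n-k\le s]$.

### 4.2 Technical Assumptions

**Assumption 1** (Architecture). The model is that of Section 2.1. Edge tokens and the current vertex are masked from its output.

**Assumption 2** (Pretraining). There are constants $\zeta,\upsilon\in(0,1)$ such that, at initialization and from every nonterminal vertex, the probabilities of the three step types satisfy $p_{\rm fwd}>p_{\rm bwd}+\zeta$ and $p_{\rm switch}>\upsilon$.

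**Assumption 3** (Gradient flow). The matrix $V$ is fixed, and $\dot A=\nabla_A\mathcal R$.

**Assumption 4** (Symmetric initialization). The matrix $A(0)$ is invariant under relabeling of the vertices. In particular, for $y\ne z$, the entry $A_{v,(y,z)}(0)$ equals $\alpha_0$ if $v=y$, $\beta_0$ if $v=z$, and $\gamma_0$ otherwise.

**Assumption 5** (Sparse value). We have $V_{(y,z),u}=\mathbf 1\{u\in\{y,z\}\}$, and the rows of $V$ indexed by vertices vanish.

From Assumption 2 we use only $p_{\rm fwd}>\zeta$ and $p_{\rm switch}>\upsilon$. The further condition $\alpha_0,\gamma_0>0$ of [1] is not needed. We write $\Phi_0$ for the advantage at initialization.

### 4.3 Simple Examples Suffice for Efficient Reasoning

**Theorem 1.** *Let $n\ge\max\{10,2/\zeta\}$ and let $\mathcal Q$ be arbitrary. Then $\Phi_0>0$. At every training time $t\ge0$, for every prompt and at every step of generation,*
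$$1-p_{\rm fwd}\ \le\ \frac2\zeta\left(1+\frac{\upsilon\,\Phi_0\,t}{32n^2}\right)^{-\frac{n-4}{n+2}}.\tag{1}$$
*If $\mathcal Q$ has $s$-simplicity mass $c>0$, then $\Phi_0\ge c(\zeta/4)^s$. Consequently, for any $\varepsilon\in(0,1)$, each step is forward with probability at least $1-\varepsilon$ whenever*
$$t\ \ge\ \frac{128\,(4/\zeta)^s}{\upsilon\zeta^2}\cdot\frac{n^2}{c}\cdot\varepsilon^{-\frac{n+2}{n-4}}.\tag{2}$$

*Proof sketch (full proof in Appendix B).* By symmetry, training moves only three scalars $\alpha,\beta,\gamma$. The advantage from $a_k$ equals $\prod_{i=k}^{n-1}(1+x_i)^{-1}$, where $x_i$ is an explicit function of $x_{i-1}$. Differentiating this recursion shows that $\alpha$ increases, that $\gamma$ moves slower by a factor of order $n$, and that $\beta$ can increase only while it is below $\gamma$. The odds of a wrong step thus decay roughly like $e^{-\alpha}$. The last factor of the product alone makes $e^{\alpha}$ grow roughly linearly in $t$. ∎

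Since $(n+2)/(n-4)\le2$, the right side of (2) is $O(n^2c^{-1}\varepsilon^{-2})$, with a constant depending only on $s,\zeta,\upsilon$. This is the conclusion of [1, Theorem 2]. That theorem also requires the $\lceil an\rceil$-simplicity mass to equal $c$ for some constant $a\in(0,1)$, which we do not assume.

Replacing $\varepsilon$ by $\varepsilon/s$ and taking a union bound gives the supplement to that theorem as well. From any start within distance $s$ of the terminal, the whole rollout is a chain traversal with probability at least $1-\varepsilon$.

### 4.4 Without Simple Examples Training Stalls

**Theorem 2.** *Let $n\ge\max\{10,2/\zeta\}$ and let $\mathcal Q$ be arbitrary. For every test distribution and every $t\ge0$,*
$$\mathrm{TV}\big(p_{\rm roll}(\theta(t)),p_{\rm roll}(\theta(0))\big)\le\frac{4n^2\,\Phi_0\,t}{\zeta\upsilon}.\tag{3}$$
*Suppose that $\mathcal Q$ has zero $\lceil an\rceil$-simplicity mass, where $a\in(0,1)$, and set $\kappa=\frac a2\log(1+\upsilon)$. If $n$ is sufficiently large in terms of $a,\zeta,\upsilon$, then the distance in (3) is less than $\varepsilon$ for all $\varepsilon>0$ and $t<\varepsilon^2e^{\kappa n}$.*

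*Proof sketch (full proof in Appendix C).* The product formula bounds the gradient by a multiple of $\Phi$. Hence $\Phi$ needs time of order at least $1/(n^2\Phi_0)$ to double, and until then the parameters move at speed at most $\Phi_0$. Without simple examples, $\Phi_0$ is exponentially small. ∎

The second statement is [1, Theorem 3].

### 4.5 The Chain Length Must Be Large

The theorems of [1] are proved there for sufficiently large $n$, although their statements leave this implicit. Some such restriction is necessary, and our threshold has the right order in $\zeta$.

**Proposition 1.** *For every $n\ge4$ there is an initialization with $\alpha_0,\gamma_0>0$ that satisfies Assumptions 2 and 4 with $\zeta=1/(18n)$ and $\upsilon=1/2$, and for which the following holds. When $\mathcal Q$ is concentrated on $k=n-2$, we have $p_{\rm fwd}<1/2$ at all training times.*

*Proof sketch (full proof in Appendix D).* Start with $\alpha_0<\gamma_0$. The last two factors of the product are then negative, so the reward exceeds $1/2$. The reward equals $1/2$ on the plane $\alpha=\gamma$, so gradient flow never reaches that plane. ∎

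## 5 Limitations

We keep the idealizations of [1]: one linear attention layer, a frozen value matrix, output masking, symmetric initialization and exact gradient flow. The cancellation behind the product formula also needs the two chains to have equal length. Bounds (1) and (3) agree in their dependence on $\Phi_0$, but we do not claim that they are tight in $n$ or $\varepsilon$. We do not revisit the expressivity results or the experiments of [1].

## 6 Conclusion

In chain identification, every step separating the start from the terminal costs the initial model a constant factor of its advantage. Simple examples matter because they keep this advantage from being exponentially small. Harder examples do no harm, since each of them also pushes attention toward the forward edge. Both facts are visible in one product formula, which is why no separation between easy and hard examples is needed.

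## Appendix A: Related Work

### A.1 Training Dynamics Under Outcome-Based Rewards

The closest work is [1]. Besides the setting and the two theorems, we take three ideas from it:

- the reduction to a Markov chain with three parameters (our Lemma 1);
- the plan of comparing the motion of $\gamma$ with that of $\alpha$;
- the two-step bound on rollout length used in Appendix C.

Each is proved again below. The product formula and its derivative replace the long-jump analysis.

Huang et al. [2] study a group composition task, and compute policy gradients by Fourier analysis on the group. Our subtraction of one chain from the other is an elementary use of the same principle, for the two-element group that swaps the chains. Barzilai et al. [3] characterize learnability through a task-advantage ratio, in a model with fixed-length rollouts and separate parameters for each step. Neither work treats the dynamics considered here.

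### A.2 Birth–Death Recurrences

Solving a three-term recurrence through ratios of consecutive terms is the classical continued fraction method for birth–death processes [4, 5]. We apply it to a recurrence in which one coefficient may be negative.

### A.3 Rates for Policy Gradient

Bounding a softmax policy gradient from below by the remaining error is the approach of Mei et al. [6], and the end of Appendix B follows this pattern. Razin et al. [7] bound the training time from below by showing that a small gradient cannot grow quickly. Appendix C does the same, with the advantage in place of their reward variance.

## Appendix B: Proof of Theorem 1

Section B.1 reduces the dynamics to three parameters. Section B.2 derives the product formula, Section B.3 differentiates it, and Section B.4 integrates the resulting inequalities. Throughout, $n\ge4$.

### B.1 Reduction to Three Parameters

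**Lemma 1** (Symmetry). *The flow exists for all $t\ge0$, and $\Phi$ is nondecreasing along it. The matrix $A(t)$ keeps the form in Assumption 4, with parameters $\alpha(t),\beta(t),\gamma(t)$. For $N=2n(2n-1)$,*
$$\dot\alpha=\frac{\partial_\alpha\mathcal R}{N},\qquad\dot\beta=\frac{\partial_\beta\mathcal R}{N},\qquad\dot\gamma=\frac{\partial_\gamma\mathcal R}{(2n-2)N}.$$

*Proof.* By Assumption 5, the logit of a vertex $u$ after a vertex $v$ is $\sum_{e\ni u}A_{v,e}$, summed over the edges of the prompt. Generation is therefore a finite Markov chain in which all transitions to other vertices have positive probability. It terminates almost surely. Its absorption probabilities solve a nonsingular linear system, so $\mathcal R$ is smooth in $A$.

Along the flow, $\dot{\mathcal R}=\|\dot A\|_F^2\ge0$. Since $0\le\mathcal R\le1$, Cauchy–Schwarz gives $\|A(t)-A(0)\|_F\le\sqrt t$, so the flow is global.

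Relabeling the vertices permutes the entries of $A$ and preserves both $\mathcal R$ and $A(0)$. By uniqueness of solutions, it preserves $A(t)$. Only the entries $A_{v,(y,z)}$ with $y\neq z$ affect the logits. They form three orbits, given by $v=y$, $v=z$ and $v\notin\{y,z\}$, of sizes $N$, $N$ and $(2n-2)N$. Thus $\partial_\alpha\mathcal R$ is a sum of $N$ partial derivatives, each equal to $\dot\alpha$. The other two equations follow in the same way. ∎

Call the exponential of a logit a *weight*, and put
$$w_0=0,\qquad w_1=w_n=e^\gamma,\qquad w_2=\dots=w_{n-1}=e^{2\gamma},\qquad W=2\sum_{j=1}^nw_j.$$
Then $w_j\le W/4$ for all $j$. From $a_i$ with $i<n$, each unmasked vertex $a_j$ or $b_j$ has weight $w_j$, with two exceptions:

- the forward neighbor $a_{i+1}$ has weight $w_{i+1}e^{\alpha-\gamma}$;
- the backward neighbor $a_{i-1}$, if it exists, has weight $w_{i-1}e^{\beta-\gamma}$.

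Denote the two excess weights by
$$F_i=w_{i+1}(e^{\alpha-\gamma}-1),\qquad B_i=w_{i-1}(e^{\beta-\gamma}-1).$$
Note that $B_1=0$ and $B_i\ge-W/4$. The weights from $b_i$ are the mirror image. We write $p_{\rm fwd}(i)$ and $p_{\rm switch}(i)$ for the step probabilities from $a_i$.

### B.2 A Product Formula for the Advantage

Let $f(v)$ be the probability of ending at $a_n$ from $v$, minus the probability of ending at $b_n$. Set $f_i=f(a_i)$ and $f_0=0$. Then
$$f(b_i)=-f_i,\qquad f_n=1,\qquad\Phi=\sum_k\mathcal Q(k)f_k.$$

Conditioning on the first step from $a_i$ gives $\sum_{u\neq a_i}\mathrm{weight}(u)\,(f(u)-f_i)=0$. We may add the term $u=a_i$ with weight $w_i$, since it is zero. The base weights of the pair $a_j,b_j$ then contribute
$$w_j(f_j-f_i)+w_j(-f_j-f_i)=-2w_jf_i.$$
Summing over $j$ and adding the two excess weights, we obtain
$$F_i\,(f_{i+1}-f_i)=Wf_i+B_i\,(f_i-f_{i-1}),\qquad i\in[n-1].\tag{4}$$

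For $\alpha>\gamma$, let $\mu=(1-e^{\gamma-\alpha})^{-1}>1$. Starting from $q_0=0$, define
$$x_i=\frac{W+B_iq_{i-1}}{F_i},\qquad q_i=\frac{x_i}{1+x_i},\qquad i\in[n-1].\tag{5}$$

**Lemma 2** (Product formula). *If $\alpha>\gamma$, then all $x_i$ are positive, and*
$$f_k=\prod_{i=k}^{n-1}\frac1{1+x_i},\qquad x_i\ge\frac{p_{\rm switch}(i)}{p_{\rm fwd}(i)},\qquad1+x_i\le\frac{2\mu}{p_{\rm fwd}(i)}.$$

*Proof.* If $q_{i-1}\in[0,1)$, the numerator in (5) is at least $3W/4$. Since $F_i>0$, induction gives $x_i>0$ and $q_i\in(0,1)$.

Suppose that $B_i(f_i-f_{i-1})=B_iq_{i-1}f_i$, as is the case for $i=1$. Then (4) gives $f_{i+1}=(1+x_i)f_i$. Equivalently, $f_{i+1}-f_i=q_if_{i+1}$, so the supposition holds for $i+1$. The product formula follows from $f_n=1$.

From $a_i$, the forward weight is $\mu F_i$ and the switch weight is $W/2$. Their ratio satisfies $(W/2)/(\mu F_i)\le x_i$, which is the first inequality. For the second, let $Z_i$ be the total weight from $a_i$. The quantity $F_i+W+B_iq_{i-1}$ is at most the forward weight, plus twice the switch weight, plus the backward weight. Hence $1+x_i\le2Z_i/F_i=2\mu/p_{\rm fwd}(i)$. ∎

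### B.3 The Gradient

**Lemma 3** (Gradient comparison). *If $\alpha>\gamma$, then*
$$\partial_\alpha\mathcal R\ge\tfrac14q_{n-1}\Phi>0,\qquad|\partial_\gamma\mathcal R|\le3\,\partial_\alpha\mathcal R,\qquad\partial_\beta\mathcal R\le0\ \text{ whenever }\beta\ge\gamma.$$

*Proof.* Let $\vartheta\in\{\alpha,\beta,\gamma\}$. By Lemma 2,
$$\partial_\vartheta\mathcal R=-\frac12\sum_k\mathcal Q(k)f_k\sum_{i=k}^{n-1}q_i\,\partial_\vartheta\log x_i.\tag{6}$$
Write $g_i=-\partial_\alpha\log x_i$. All $f_k$ and $q_i$ are positive, and every inner sum contains the term $i=n-1$. It therefore suffices to prove, for all $i$, that
$$g_i\ge\tfrac12,\qquad|\partial_\gamma\log x_i|\le3g_i,\qquad\partial_\beta\log x_i\ge0\ \text{ whenever }\beta\ge\gamma.\tag{7}$$

The chain rule applied to (5) gives
$$\partial_\vartheta\log x_i=\sigma_i^\vartheta+\lambda_i\,\partial_\vartheta\log x_{i-1},\qquad\lambda_i=\frac{B_iq_{i-1}(1-q_{i-1})}{W+B_iq_{i-1}}.\tag{8}$$
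Here $\sigma_i^\vartheta$ is the derivative of $\log x_i$ with $q_{i-1}$ held fixed, and the last term is absent for $i=1$. We claim that
$$\sigma_i^\alpha=-\mu,\qquad0\le\sigma_i^\beta\le1,\qquad|\sigma_i^\gamma|\le2\mu.\tag{9}$$

To see this, write the numerator of $x_i$ as
$$(W-q_{i-1}w_{i-1})+q_{i-1}w_{i-1}e^{\beta-\gamma}.$$
It does not involve $\alpha$. It is a nonnegative combination of $1$ and $e^\beta$, so its logarithmic derivative in $\beta$ lies in $[0,1]$. It is also a nonnegative combination of $1,e^\gamma,e^{2\gamma}$, so its logarithmic derivative in $\gamma$ lies in $[0,2]$.

The denominator $F_i$ is either $e^\alpha-e^\gamma$ or $e^\gamma(e^\alpha-e^\gamma)$. Its logarithmic derivatives are $\mu$ in $\alpha$, zero in $\beta$, and $1-\mu$ or $2-\mu$ in $\gamma$. Thus $\sigma_i^\gamma\in[\mu-2,\mu+1]$, and (9) follows from $\mu>1$.

*Case $\beta\ge\gamma$.* Here $B_i\ge0$, so $0\le\lambda_i\le1$. Induction on (8) gives $g_i\ge\mu$, $\ |\partial_\gamma\log x_i|\le2g_i$ and $\partial_\beta\log x_i\ge0$.

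*Case $\beta<\gamma$.* Here $|B_i|\le W/4$, so $|\lambda_i|\le(W/16)/(3W/4)=1/12$. Unrolling (8) and summing a geometric series gives
$$|\partial_\vartheta\log x_i-\sigma_i^\vartheta|\le\tfrac1{11}\max_j|\sigma_j^\vartheta|.$$
Hence $g_i\ge10\mu/11$ and $|\partial_\gamma\log x_i|\le24\mu/11\le3g_i$.

In both cases (7) holds. ∎

### B.4 Convergence Rate

From now on, $n\ge\max\{10,2/\zeta\}$. Put $\eta=3/(2n-2)\le1/6$.

**Lemma 4** (Consequences of pretraining). *At all times we have $\alpha>\gamma$, $\mu\le2$, $\dot\alpha>0$ and $|\dot\gamma|\le\eta\dot\alpha$. Moreover,*
$$\mathbb E_{k\sim\mathcal Q}\,(\zeta/4)^{n-k}\ \le\ \Phi_0\ \le\ \mathbb E_{k\sim\mathcal Q}\,(1+\upsilon)^{-(n-k)}.\tag{10}$$

*Proof.* From $a_1$, the forward neighbor has weight $e^{\alpha+\gamma}$, and $2n-5\ge n$ other vertices have weight $e^{2\gamma}$. So at initialization, $\zeta<p_{\rm fwd}(1)\le e^{\alpha_0-\gamma_0}/n$, which gives $e^{\alpha_0-\gamma_0}\ge2$.

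As long as $\alpha>\gamma$, Lemmas 1 and 3 give $\dot\alpha>0$ and $|\dot\gamma|\le\eta\dot\alpha$. The difference $\alpha-\gamma$ is then increasing, so it never falls below $\log2$. This also gives $\mu\le2$.

Finally, Lemma 2 and Assumption 2 give $1+\upsilon\le1+x_i\le4/\zeta$ at initialization. Substituting into the product formula yields (10). ∎

*Proof of Theorem 1.* Let $\delta(t)=\alpha(t)-\alpha_0$, which is increasing. We claim that
$$|\gamma(t)-\gamma_0|\le\eta\delta(t),\qquad\beta(t)\le\max\{\beta_0,\gamma_0\}+\eta\delta(t).\tag{11}$$
The first bound follows from Lemma 4. For the second, let $t_1$ be the last time in $[0,t]$ at which $\beta\le\gamma$, or $0$ if there is none. Lemma 3 gives $\dot\beta\le0$ on $(t_1,t)$, so $\beta(t)\le\beta(t_1)$. Either $\beta(t_1)=\beta_0$, or $\beta(t_1)\le\gamma(t_1)\le\gamma_0+\eta\delta(t)$. This proves (11).

*Step 1: wrong steps become rare as $\delta$ grows.* Fix the current vertex $a_i$. For $u\notin\{a_i,a_{i+1}\}$, let $\rho_t(u)$ be the weight of $u$ divided by the forward weight, at time $t$. If $u\in\{a_j,b_j\}$, then
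$$\rho_t(u)=\frac{w_j}{w_{i+1}}\cdot\begin{cases}e^{\beta-\alpha},&u=a_{i-1},\\ e^{\gamma-\alpha},&\text{otherwise},\end{cases}\qquad\text{where }\ \frac{w_j}{w_{i+1}}\in\{e^{-\gamma},1,e^{\gamma}\}.$$
For $u\ne a_{i-1}$, the first bound in (11) gives
$$\rho_0(u)\,e^{-(1+2\eta)\delta}\ \le\ \rho_t(u)\ \le\ \rho_0(u)\,e^{-(1-2\eta)\delta}.\tag{12}$$
For the backward neighbor, both bounds in (11) give
$$\rho_t(a_{i-1})\le\max\{\rho_0(a_{i-1}),\rho_0(b_{i-1})\}\,e^{-(1-2\eta)\delta}.$$
Now $\sum_u\rho_t(u)=(1-p_{\rm fwd}(i))/p_{\rm fwd}(i)$, which is less than $1/\zeta$ at initialization. Summing the upper bounds uses each $\rho_0(u)$ at most twice, so
$$1-p_{\rm fwd}(i)\le\frac2\zeta\,e^{-(1-2\eta)\delta}.\tag{13}$$

*Step 2: $\delta$ grows.* Take $i=n-1$. By Lemma 2, the lower bound in (12) and Assumption 2,
$$x_{n-1}\ge\sum_{j=1}^n\rho_t(b_j)\ge\upsilon\,e^{-(1+2\eta)\delta}.$$
The right side is at most $1$, so $q_{n-1}\ge\frac\upsilon2e^{-(1+2\eta)\delta}$. Lemmas 1 and 3, with $\Phi\ge\Phi_0$ and $N\le4n^2$, now give
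$$\dot\delta\ \ge\ \frac{\upsilon\Phi_0}{32n^2}\,e^{-(1+2\eta)\delta},\qquad\text{and hence}\qquad e^{(1+2\eta)\delta(t)}\ \ge\ 1+\frac{\upsilon\Phi_0t}{32n^2}.$$

Substitute this into (13). Since $\frac{1-2\eta}{1+2\eta}=\frac{n-4}{n+2}$, we obtain (1) at every nonterminal vertex. The next step depends on the history only through the current vertex, so (1) holds for every prompt and at every step.

By (10), $\Phi_0>0$, and $\Phi_0\ge c(\zeta/4)^s$ when the $s$-simplicity mass is $c$. If (2) holds, then
$$\frac{\upsilon\Phi_0t}{32n^2}\ \ge\ \frac4{\zeta^2}\,\varepsilon^{-\frac{n+2}{n-4}}\ \ge\ \Big(\frac2{\zeta\varepsilon}\Big)^{\frac{n+2}{n-4}},$$
and the right side of (1) is at most $\varepsilon$. ∎

## Appendix C: Proof of Theorem 2

If $t>1/(4n^2\Phi_0)$, the right side of (3) exceeds $1$. We may therefore assume that $t\le1/(4n^2\Phi_0)$.

*The parameters move slowly.* We have $|\lambda_i|\le1$ in (8), and $\mu\le2$ by Lemma 4. So (9) gives $|\partial_\vartheta\log x_i|\le4i$ for each parameter $\vartheta$, and (6) gives $|\partial_\vartheta\mathcal R|\le n^2\Phi$. Since $N\ge3n^2$,
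$$|\dot\vartheta|\le\Phi/3,\qquad\dot\Phi=2\sum_\vartheta(\partial_\vartheta\mathcal R)\,\dot\vartheta\le2n^2\Phi^2.$$
Thus $1/\Phi$ decreases at rate at most $2n^2$, and $\Phi\le2\Phi_0$ on $[0,t]$. Each parameter therefore moves by at most $\Delta=\Phi_0t$.

*Initial rollouts are short.* At initialization, consider any nonterminal $a_i$. One of $b_{n-1},b_n$ has the largest weight on the other chain, so it is chosen with probability at least $\upsilon/n$. From $b_{n-1}$, the rollout terminates with probability at least $\zeta$. The same holds with the chains swapped. From any state, the rollout thus ends within two steps with probability at least $\zeta\upsilon/n$. Hence $\mathbb E_0|\tau|\le2n/(\zeta\upsilon)$, where $\mathbb E_0$ is expectation at initialization.

*The law of rollouts barely changes.* Each logit is a sum of at most two parameters, so it moves by at most $2\Delta$. Each transition probability is then at least $e^{-4\Delta}$ times its initial value. Writing $p_t=p_{\rm roll}(\theta(t))$, we get $p_t(\tau)\ge(1-4\Delta|\tau|)\,p_0(\tau)$ for every rollout. Therefore
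$$\mathrm{TV}(p_t,p_0)=\sum_\tau\big(p_0(\tau)-p_t(\tau)\big)_+\le4\Delta\,\mathbb E_0|\tau|\le\frac{8n\Phi_0t}{\zeta\upsilon},$$
which implies (3).

If the $\lceil an\rceil$-simplicity mass is zero, then (10) gives $\Phi_0\le(1+\upsilon)^{-an}=e^{-2\kappa n}$. Take $n$ large enough that $4n^2e^{-\kappa n}\le\zeta\upsilon$. For $t<\varepsilon^2e^{\kappa n}$, bound (3) is then less than $\varepsilon^2$. This suffices when $\varepsilon\le1$, and the claim is trivial when $\varepsilon>1$. ∎

## Appendix D: Proof of Proposition 1

Take $e^{\alpha_0}=2$, $e^{\beta_0}=1/3$ and $e^{\gamma_0}=3$. From any nonterminal vertex, the forward weight is at least $2$, the backward weight is at most $1$, and the total weight is less than $18n$. No vertex on the current chain outweighs its counterpart on the other chain, and the current vertex is masked. So Assumption 2 holds with $\zeta=1/(18n)$ and $\upsilon=1/2$.

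Lemma 1 and recurrence (4) hold for all parameter values. At initialization, (4) gives $f_i=r_if_{i+1}$, where
$$r_0=0,\qquad r_i=\frac{F_i}{F_i+W+B_i(1-r_{i-1})}.$$
Here $F_i\in(-W/4,0)$ and $B_i\in(-W/4,0]$. If $r_{i-1}\in(-1,0]$, the denominator exceeds $W/4$, so $r_i\in(-1,0)$. By induction, $\Phi_0=f_{n-2}=r_{n-2}r_{n-1}>0$.

When $\alpha=\gamma$, recurrence (4) reads $(W+B_i)f_i=B_if_{i-1}$. Since $B_1=0$ and $W+B_i>0$, this forces $f_i=0$ for all $i<n$, and so $\Phi=0$. As $\Phi$ is nondecreasing, we must have $\alpha<\gamma$ at all times. From $a_i$, the vertex $a_{i+1}$ is then always less likely than $b_{i+1}$, so $p_{\rm fwd}<1/2$. ∎
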